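# Archimedean copula identification and model selection via the independence of radial and simplex parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** After transformation by the inverse generator, a vector drawn from an Archimedean copula splits into a radial part and a simplex part which are independent. We prove that this independence alone determines the generator up to scale among all convex generators, in every dimension and without smoothness assumptions. The only exception is the independence copula, for which the gamma survival functions with shape less than one also give independent parts. The result follows from an extension of Lukacs' theorem. We find all positive random vectors which have an Archimedean survival copula, margins equivalent to Lebesgue measure on intervals, and a non-constant sum independent of the proportions. In dimension at least three, these are the $l_1$-norm symmetric vectors and the vectors of independent gamma variables with a common scale. In dimension two there are exactly two more families, one built on the generalized arcsine law and the other self-similar. Apart from the gamma exception, a rank-based independence criterion is then strongly consistent for estimation and selection among finitely many compact models, one of which is correct.

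**Keywords:** Archimedean copula; Archimedean generator; $l_1$-norm symmetric distribution; Lukacs' theorem; Model selection

## 1. Introduction

By the theorem of Sklar (1959), the law of a random vector with continuous margins is described by these margins together with a unique copula. Among the copulas used in insurance, finance and survival analysis, the Archimedean ones are especially tractable, since each is specified by one univariate function $\varphi$, its generator. Inference for such a copula amounts to recognizing $\varphi$ from the data.

Many procedures for this purpose rest on one decomposition. If $\mathbf U$ follows the Archimedean copula with generator $\varphi$ and $X_i=\varphi^{-1}(U_i)$, then the radial part $X_1+\cdots+X_d$ has an explicit distribution, the simplex part $\mathbf X/(X_1+\cdots+X_d)$ is uniform, and the two parts are independent. This is due to Genest and Rivest (1993) for $d=2$ and to McNeil and Nešlehová (2009) in general. Qu et al. (2010) used the uniformity to estimate the parameter of a family, and proved consistency under a monotonicity condition on the family. They used the radial distribution to choose among families. The Kendall distribution, that is, the law of $\varphi(X_1+\cdots+X_d)$, determines the copula. This was shown by Genest and Rivest (1993) for $d=2$, by Genest et al. (2011) for $d=3$, and by Dietrich (2026) for all $d$. A bivariate goodness-of-fit test based on a correlation between the two parts was proposed in Wang (2010).

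The method of Qu et al. (2010) employs the first two properties of the decomposition and leaves the third unused. This suggests the following question: *if Archimedean data are transformed by a wrong generator, can the radial part and the simplex part still be independent?*

For the independence copula, the answer is contained in the theorem of Lukacs (1955): independent positive non-constant variables whose sum is independent of their ratio are gamma distributed. That theorem has been extended to other size variables (James, 1979) and to variables of arbitrary sign (Marsaglia, 1989). Its density form is the Olkin–Baker equation, which was solved without smoothness assumptions in Ger et al. (2013). In all these works the coordinates are independent. We know of no corresponding result for the other Archimedean copulas, where the functional equation has a further unknown function, evaluated at a sum of unknown functions.

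In this paper, we answer the question for every Archimedean copula, including the non-strict ones and those without a density. First, we classify the positive vectors with an Archimedean survival copula whose sum is non-constant and independent of the proportions (Theorems 1 and 2). The margins may differ from each other, and each is only assumed to be equivalent to Lebesgue measure on an interval. Two of the four resulting families exist only in dimension two. Second, we deduce that a wrong convex generator never gives independent parts, except for the gamma generators under the independence copula (Theorem 3). Third, apart from this exception, we obtain one rank-based criterion which is consistent for both estimation and selection in compact models (Theorem 4). It needs neither derivatives of the generators nor monotonicity of the families.

Section 2 recalls the required facts and introduces the four families. Section 3 proves the classification, first for bivariate and then for multivariate vectors, and derives the criterion. Examples are given in Section 4, and Section 5 concludes.

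## 2. Archimedean copulas and decomposable distributions

### 2.1. Archimedean copulas and $l_1$-norm symmetric distributions

Throughout, $d\ge2$, $|y|=y_1+\cdots+y_d$ for $y\in(0,\infty)^d$, and $\mathcal S=\{y\in(0,\infty)^d:|y|=1\}$. Smooth means $C^\infty$. We write $a\asymp b$ if $a/b$ is bounded above and away from zero.

**Definition 1.** A *generator* is a continuous non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ which is strictly decreasing wherever it is positive. A copula is *Archimedean* if it has the form
$$C_\varphi(u)=\varphi\big(\varphi^{-1}(u_1)+\cdots+\varphi^{-1}(u_d)\big).\tag{1}$$
The functions $x\mapsto\varphi(cx)$, $c>0$, are the *rescalings* of $\varphi$. They all give the same copula.

**Lemma 1** (McNeil and Nešlehová, 2009, Proposition 3.2 and Theorem 3.1). *If $\mathbf U$ follows the copula $C_\varphi$, then $(\varphi^{-1}(U_1),\dots,\varphi^{-1}(U_d))=R\mathbf S$, where $R>0$ is independent of $\mathbf S$ and $\mathbf S$ is uniform on $\mathcal S$. Conversely, every such vector $R\mathbf S$ has survival function $\varphi(|x|)$ and survival copula $C_\varphi$, where*
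$$\varphi(x)=E(1-x/R)_+^{d-1}.\tag{2}$$
*If $R$ has a density, then $R\mathbf S$ has a density of the form $f(|x|)$.*

The vectors $R\mathbf S$ are called $l_1$-norm symmetric. By (2), the generator of a copula is convex.

**Lemma 2** (Lukacs, 1955). *Let $Z_1,Z_2$ be independent, positive and non-constant. Then $Z_1+Z_2$ and $Z_1/Z_2$ are independent if and only if $Z_1$ and $Z_2$ have gamma distributions with a common scale.*

### 2.2. Decomposable distributions

**Definition 2.** For a random vector $\mathbf Y$ in $(0,\infty)^d$, let $T=|\mathbf Y|$ and $\mathbf V=\mathbf Y/T$. We call $\mathbf Y$ *decomposable* if $T$ and $\mathbf V$ are independent. It has *regular margins* if the law of each $Y_i$ is equivalent to Lebesgue measure on an open interval $J_i$.

**Definition 3.** We distinguish four types of vectors $\mathbf Y$, which may overlap.

(1) *Uniform type:* $\mathbf Y$ is $l_1$-norm symmetric.

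(2) *Gamma type:* the $Y_i$ are independent gamma variables with a common scale.

(3) *Arcsine type:* $d=2$, and a positive multiple of $\mathbf Y$ has density proportional to
$$(\kappa y_1+y_2)^{-1-\gamma}(1-y_1-y_2)^{\gamma-1},\qquad y_1+y_2<1,\tag{3}$$
where $0<\gamma<1$, $\kappa>0$ and $\kappa\ne1$.

(4) *Self-similar type:* $d=2$, and a positive multiple of $\mathbf Y$ is distributed as $p^N(k(S),1-k(S))$. Here $S$ is uniform on $(0,1)$, and $N$ is integer-valued and independent of $S$. The function $k$ is an increasing homeomorphism of $[0,1]$, absolutely continuous together with its inverse, such that for some $p,q\in(0,1/2)$
$$k(qs)=p\,k(s),\qquad k(1-q+qs)=1-p+p\,k(s),\qquad 0\le s\le1.\tag{4}$$

**Proposition 1.** *A vector of any of the four types is decomposable, has regular margins, and has an Archimedean survival copula.*

**Proof.** The first two types are immediate from Lemma 1 and the standard properties of gamma variables.

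The density (3) is a function of $|y|$ times a homogeneous function, so the arcsine type is decomposable. After interchanging the coordinates if necessary, $\kappa>1$. Put $D=1-(1-1/\kappa)y_2$, $x_1=\log(1+(\kappa-1)y_1)$, $x_2=-\log D$ and $r=x_1+x_2$. Then
$$e^r-1=\frac{(\kappa-1)(\kappa y_1+y_2)}{\kappa D},\qquad \kappa-e^r=\frac{(\kappa-1)(1-y_1-y_2)}{D},\qquad \frac{dx_1}{dy_1}\frac{dx_2}{dy_2}=\frac{(\kappa-1)^2}{\kappa e^rD^2}.$$
The transformed vector therefore has density proportional to
$$e^r(e^r-1)^{-1-\gamma}(\kappa-e^r)^{\gamma-1},\qquad 0<r<\log\kappa,\tag{5}$$
and is $l_1$-norm symmetric. Increasing diffeomorphisms of the coordinates preserve the survival copula and the regularity of the margins.

The self-similar type is decomposable by definition. By (4), both $k_1=k$ and $k_2(s)=1-k(1-s)$ satisfy $k_i(qs)=pk_i(s)$. This relation extends them to increasing homeomorphisms of $(0,\infty)$ which preserve null sets in both directions. Now $p^N(k(S),1-k(S))=(k_1(X_1),k_2(X_2))$, where $\mathbf X=q^N(S,1-S)$ is $l_1$-norm symmetric. □

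## 3. Archimedean copula identification and selection in terms of independence

In Lemmas 3–7, $\mathbf Y$ is a decomposable vector with regular margins and survival copula $C_\varphi$. Let $\bar H_i$ be the survival function of $Y_i$, and put
$$g_i=\varphi^{-1}\circ\bar H_i,\qquad h_i=g_i^{-1},\qquad \rho(y)=\sum_{i=1}^d g_i(y_i).$$
By Lemma 1, $\mathbf Y=h(R\mathbf S)$, where $h$ acts coordinatewise and $R=\rho(\mathbf Y)$. Let $r^*$ and $t^*$ be the essential suprema of $R$ and $T$. Each $g_i$ is an increasing homeomorphism from $J_i$ onto $(0,r^*)$ which preserves null sets in both directions. Hence $g_i$ and $h_i$ are locally absolutely continuous, with positive derivatives almost everywhere.

We first separate the singular part of $R$. Let $N_R$ and $N_T$ be Lebesgue-null Borel sets carrying the singular parts of the laws of $R$ and $T$, and put $\mathcal E=\{R\in N_R\}$.

**Lemma 3.** *Almost surely, $\mathcal E=\{T\in N_T\}$. For almost every $r$ with respect to the singular part of the law of $R$, the following hold.*

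(a) *On $r\mathcal S$, the sum $|h(x)|$ equals the constant $\tau(r)=\sum_ih_i(r/d)$, and $h(r\mathbf S)/\tau(r)$ has the law of $\mathbf V$.*

(b) *If $d\ge3$, the $h_i$ are affine on $(0,r)$ with a common slope.*

**Proof.** We use a consequence of the area and coarea formulas (Federer, 1969, 3.1.8, 3.2.3 and 3.2.11). If a map into $\mathbb R^l$ is differentiable almost everywhere, then its differential has rank less than $l$ almost everywhere on the preimage of any null set.

The map $x\mapsto h(x)/|h(x)|$ is differentiable almost everywhere on $r\mathcal S$. A tangent vector $w$ in the kernel of its differential satisfies $h_i'w_i=ch_i$ for all $i$ and some $c$. Since $\sum_i w_i=0$, this forces $w=0$. Thus $\mathbf V$ has a density given $R$, and hence also unconditionally.

It follows that the law of $\mathbf Y$ is absolutely continuous on $\{T\notin N_T\}$. It is also absolutely continuous on $\{R\notin N_R\}$. The sets $\{y:|y|\in N_T\}$ and $\{y:\rho(y)\in N_R\}$ are both null, which proves the first assertion.

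For almost every singular $r$, we therefore have $|h(r\mathbf S)|\in N_T$ almost surely. By the fact quoted above, $h_i'(x_i)=h_j'(x_j)$ almost everywhere on $r\mathcal S$. For $d=2$, this says that $h_1(x)+h_2(r-x)$ is constant. For $d\ge3$, the pair $(x_i,x_j)$ ranges over an open triangle. This gives (b), and $|h(x)|$ is again constant.

Finally, $\tau$ is strictly increasing, so $R$ is a function of $T$ on $\mathcal E$. Given $\mathcal E$, the vector $\mathbf V$ is thus independent of $R$ and has its unconditional law. This completes (a). □

**Remark 1.** The event $\mathcal E$ is determined by $R$ and also by $T$. If $P(\mathcal E)<1$, conditioning on its complement therefore preserves all our assumptions and the law of $\mathbf V$. It replaces the $g_i$ by restrictions, and makes $R$ absolutely continuous.

In Lemmas 4–7 we assume that $R$ has a density. Then $\mathbf Y$ has the density $\nu(y)=f(\rho(y))\prod_ig_i'(y_i)$ on $Q=\prod_iJ_i$, and $\nu=0$ elsewhere. Decomposability means that
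$$\nu(y)=A(|y|)\,B(y/|y|)\quad\text{for almost every }y\in(0,\infty)^d,\tag{6}$$
with non-negative Borel functions $A$ and $B$. We pass from measurability to continuity and then to smoothness, following the usual scheme for functional equations (Járai, 2005). An additional argument is needed because the inner function $\rho$ is unknown. Continuous versions are used whenever they exist.

**Lemma 4.** *The function $B$ is positive and continuous on $\mathcal S$. Moreover, $J_i=(0,t^*)$, and $g_i'$ is positive and continuous on $J_i$.*

**Proof.** Let $\phi_n$ and $\phi$ be increasing and absolutely continuous on a compact interval. Suppose that $\phi_n\to\phi$ uniformly, $\phi_n'\to\phi'$ in measure, and $\phi'>0$ almost everywhere. Then $w\circ\phi_n\to w\circ\phi$ in measure for every real Borel function $w$. This follows from Lusin's theorem and the bound
$$\operatorname{Leb}(\phi_n^{-1}(Z))\le \operatorname{Leb}(Z)/\eta+\operatorname{Leb}\{\phi_n'<\eta\},\qquad\eta>0.$$

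Apply this first to the maps $t\mapsto tv_i$, and then to $t\mapsto\rho(tv)$, for $v\in\mathcal S$. A ray meets $\partial Q$ in finitely many points. Hence the functions $t\mapsto\nu(tv)$ and $t\mapsto1\{\nu(tv)>0\}$ depend continuously on $v$, in the sense of local convergence in measure.

For almost every $v$, the first function equals $B(v)A$, and $A$ is not almost everywhere zero. Thus $B$ has a continuous version for which this holds for every $v$. The second function then shows that $1\{B>0\}$ is continuous. Since $\mathcal S$ is connected, $B>0$ everywhere, and consequently $J_i=(0,t^*)$.

Now regard $f(\rho(y))\prod_{j\ge2}g_j'(y_j)$ and $A(|y|)B(y/|y|)$ as functions of $(y_2,\dots,y_d)\in(0,t^*)^{d-1}$. By continuity of translation, both depend continuously on $y_1$ in $L^1_{\rm loc}$. Neither is the zero element, since $g_1(y_1)<r^*$ and $y_1<t^*$. Their factor of proportionality $g_1'(y_1)$ is therefore continuous and positive. The other coordinates are treated in the same way. □

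**Definition 4.** Let $\Sigma$ be the support of $T$ in $(0,\infty)$. A level $t\in\Sigma$ is *critical* if $\rho$ is constant on $t\mathcal S$, that is, if $g_1'(y_1)=\cdots=g_d'(y_d)$ whenever $|y|=t$.

Wherever they are defined, we write $F=\log f$, $\alpha=\log A$, $\beta=\log B$ and $\lambda_i=\log g_i'$.

**Lemma 5.** *Let $t_0\in\Sigma$ be non-critical. Then $A$ is positive and smooth near $t_0$, and $f$ is positive and smooth near $\rho(t_0\mathcal S)$. Moreover, $B$ is smooth and each $g_i$ is smooth on $(0,t_0)$.*

**Proof.** Near some point of $t_0\mathcal S$, the functions $r=\rho(y)$ and $t=|y|$ are two coordinates of a $C^1$ chart. In this chart, (6) says that $A(t)$ equals $f(r)$ times a positive continuous function. Fix generic values of all coordinates other than $t$. Since $t_0\in\Sigma$, we find that $A$ is positive and continuous on an open interval $I\ni t_0$. On $\Omega=\{y:|y|\in I\}$ we then have
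$$F(\rho(y))+\sum_i\lambda_i(y_i)=\alpha(|y|)+\beta(y/|y|),\tag{7}$$
with all functions continuous.

Take a closed box $\prod_jK_j\subset\Omega$, and smooth probability densities $\chi_j$ supported in the interiors of the $K_j$. Put $\ell_j=\log h_j'$ and $w_j=(\chi_j\circ h_j)e^{\ell_j}$. Integrating (7) against $\prod_{j\ne i}\chi_j(y_j)$ gives
$$\ell_i(x)=s_i(h_i(x))+\int F\Big(x+\sum_{j\ne i}x_j\Big)\prod_{j\ne i}w_j(x_j)\,dx_j,\qquad x\in g_i(K_i).\tag{8}$$
Here $s_i$ is smooth, because a translation in the $\alpha$-term and a dilation in the $\beta$-term move the variable $y_i$ into the functions $\chi_j$.

Suppose that all $\ell_j$ are $C^n$, which is true for $n=0$. Let $\omega(\delta)$ be the largest of the moduli of continuity of the $\ell_j^{(n)}$ on the intervals $g_j(K_j)$. The modulus of continuity of $w_j^{(n)}$ is then $O(\omega(\delta)+\delta)$. On the compact interval $\sum_jg_j(K_j)$, write $F$ as a polynomial plus a function bounded by $\eta$. In (8), let the $n$ derivatives of the second part fall on one factor $w_j$. This gives
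$$\omega(\delta)\le C\eta\,\omega(\delta)+C_\eta\,\delta,$$
where $C$ does not depend on $\eta$. Choosing $C\eta<1$ shows that the $\ell_j^{(n)}$ and the $w_j^{(n)}$ are Lipschitz. The right-hand side of (8) is then $C^{n+1}$. By induction, the $g_i$ are smooth on $(0,\sup I)$.

Next put $y=tv$ in (7), and integrate against a smooth density in $t$ with compact support in $I$. The substitution $r=\rho(tv)$ in the $F$-term shows that $\beta$ is smooth. Hence $F(\rho(y))-\alpha(|y|)$ is smooth. Holding $r$ fixed in the chart shows that $\alpha$ is smooth near $t_0$, and the smoothness of $F$ follows. □

**Remark 2.** Non-critical levels are thus interior points of $\Sigma$. An interval without critical levels is therefore either contained in $\Sigma$ or disjoint from it. If there is no critical level at all, then $\Sigma=(0,\infty)$. In that case $f>0$ on $(0,d\,r^*)$, which forces $r^*=\infty$, and (7) holds on $(0,\infty)^d$ with all functions smooth.

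**Lemma 6.** *If $t_0$ is critical and $g_1'$ is constant on $(0,t_0)$, then $\mathbf Y$ is of uniform type.*

**Proof.** For some $c>0$ we have $g_i(y)=cy$ on $(0,t_0)$ for every $i$. Thus $\nu$ is a function of $|y|$ on $(0,t_0)^d$. For any compact $K\subset\mathcal S$, this cube contains $tK$ for all $t$ near $t_0$. Since $A$ is not almost everywhere zero near $t_0$, (6) shows that $B$ is constant. □

### 3.1. Bivariate Archimedean copulas

**Lemma 7.** *Let $d=2$ and suppose that a critical level exists. Then either $\mathbf Y$ is of uniform type, or it is of arcsine type and $1/g_1'$ is affine.*

**Proof.** Rescale $\mathbf Y$ so that $1$ is critical. Put $\xi_i=1/g_i'$, and $\xi(v)=\xi_1(v)=\xi_2(1-v)$ for $0<v<1$. By Lemma 6, we may assume that $\xi$ is not constant. Another critical level $t_1$ gives $\xi$ the period $|t_1-1|$, so critical levels do not accumulate at $1$. As $\Sigma$ has no isolated points, Remark 2 shows that it contains a one-sided neighborhood of $1$. By Lemma 5, $\xi$ and $\beta$ are smooth.

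Regard $\beta$ as a function of $v=y_1/t$, where $t=y_1+y_2$. The operator $\xi_1\partial_1-\xi_2\partial_2$ annihilates $\rho$. Applying it to (7) at a non-critical level gives
$$\xi_1'(y_1)-\xi_2'(y_2)+\alpha'(t)\big(\xi_1(y_1)-\xi_2(y_2)\big)+\frac{\beta'(v)}t\big((1-v)\xi_1(y_1)+v\,\xi_2(y_2)\big)=0.\tag{9}$$
Put $t=1+\delta$, $u=v+\delta v$, $w=v-\delta(1-v)$ and $\pi(\delta)=\delta\,t\,\alpha'(t)$. For fixed $v$ and small $\delta$ on the chosen side, (9) becomes
$$(1+\delta)\big(\xi'(u)+\xi'(w)\big)+\pi(\delta)\frac{\xi(u)-\xi(w)}\delta+\beta'(v)\big((1-v)\xi(u)+v\,\xi(w)\big)=0.\tag{10}$$
At a point with $\xi'(v)\ne0$, this shows that $\pi$ extends smoothly to $\delta=0$. Then $A(t)\asymp|\delta|^{\pi(0)}$, and integrability gives $b:=2+\pi(0)>1$. Taylor's formula gives
$$\frac{\xi(u)-\xi(w)}\delta=\xi'+\delta\big(v-\tfrac12\big)\xi''+O(\delta^2),\qquad (1-v)\xi(u)+v\,\xi(w)=\xi+\frac{\delta^2}2v(1-v)\xi''+O(\delta^3),$$
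where the right-hand sides are evaluated at $v$. The terms of orders $0$ and $1$ in (10) are therefore
$$b\,\xi'+\beta'\xi=0,\qquad \big(2+\pi'(0)\big)\xi'+b\big(v-\tfrac12\big)\xi''=0.$$
The first equation gives $B\propto\xi^{-b}$. Since $\xi$ is smooth at $1/2$, the second shows that $\xi(v)-\xi(1/2)$ is a non-zero multiple of $(v-1/2)^n$ for an integer $n\ge1$.

The terms of order $2$ now show that $\beta'v(1-v)\xi''$ is a polynomial. Hence the polynomial $\xi$ divides $v(1-v)\xi'\xi''$. If $n\ge2$, then $\xi$ is coprime to $\xi'\xi''$, so it is a multiple of $v(1-v)$. This is impossible, because $g_1'$ and $g_2'$ are integrable at $0$. Thus $n=1$, and on $(0,1)$
$$\xi_1(y)=c_0+c_1y,\qquad \xi_2(y)=c_0+c_1(1-y),\tag{11}$$
with $c_1\ne0$. The same integrability gives $c_0>0$ and $c_0+c_1>0$. Wherever (11) holds, we have $\xi_1(y_1)-\xi_2(y_2)=c_1(t-1)$, and (9) is equivalent to
$$\alpha'(t)=-\frac bt+\frac{b-2}{t-1}.\tag{12}$$

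In particular, there is no critical level below $1$. At a critical level $t_1>1$, the argument above would make $\xi_1$ and $\xi_2$ affine on $(0,t_1)$, and then $c_1(t_1-1)=0$. So $1$ is the only critical level, and either $\Sigma=(0,1]$ or $\Sigma\supset[1,\infty)$.

Assume the latter, and suppose that (11) holds on $(0,M)$ for some $M\ge1$. Then (12) holds on $(1,2M)$. For fixed small $y_2$, equation (9) is a linear first-order differential equation for $\xi_1$ on $(1-y_2,2M-y_2)$, which the affine function in (11) also solves. By uniqueness, and by the same argument for $\xi_2$, (11) holds on $(0,2M)$. It therefore holds on $(0,\infty)$, which contradicts the positivity of one of $\xi_1$ and $\xi_2$.

Thus $\Sigma=(0,1]$, and (12) gives $\nu(y)\propto\big((c_0+c_1)y_1+c_0y_2\big)^{-b}(1-|y|)^{b-2}$. Integrability at the origin requires $b<2$. This is (3) with $\gamma=b-1$. □

The case without critical levels is settled by the next lemma, which will also serve in higher dimensions.

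**Lemma 8.** *Let $g_1,g_2$ be increasing smooth diffeomorphisms of $(0,\infty)$, and let $f,A,B$ be positive smooth functions on $(0,\infty)$ such that*
$$f\big(g_1(y)+g_2(z)\big)\,g_1'(y)\,g_2'(z)=A(y+z)\,B(z/y),\qquad y,z>0.\tag{13}$$
*Suppose that $\int_1^\infty f<\infty$ and that $f$ is not of the form $Cr^a$ with $a\in\mathbb R$. Then either $f(r)=Ce^{-cr}$, or $g_1$ and $g_2$ are the same linear function.*

**Proof.** We keep the notation $F,\alpha,\beta,\lambda_i$, and write $x=g_1(y)$, $u=g_2(z)$ and $m_i(y)=yg_i'(y)$.

*Step 1: behavior at the edges.* Applying $y\partial_y$ to the logarithm of (13) gives
$$m_1(y)F'(x+u)+y\lambda_1'(y)-y\alpha'(y+z)=-(z/y)\beta'(z/y).$$
Letting $z\to0$ shows that $s\beta'(s)$ has a finite limit $a_2-1$ as $s\to0$. With $\varepsilon(s)=a_2-1-s\beta'(s)$, we obtain
$$m_1(y)F'(x)+y\lambda_1'(y)-y\alpha'(y)=1-a_2,\tag{14}$$
$$\varepsilon(z/y)=m_1(y)\big[F'(x+u)-F'(x)\big]-y\big[\alpha'(y+z)-\alpha'(y)\big].\tag{15}$$
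By (13) with $y=1$, the ratio $g_2'(z)/B(z)$ has a finite positive limit at $0$. Hence $B$ and $g_2'$ are regularly varying at $0$ with index $a_2-1$. By l'Hôpital's rule, $g_2$ is regularly varying with index $a_2$, and so $a_2\ge0$. Also $m_2(z)=O(g_2(2z))\to0$. Applying $z\partial_z$ to the logarithm of (13) then gives $z\lambda_2'(z)\to a_2-1$.

Interchanging the coordinates, with $B(1/s)$ in place of $B(s)$, gives a constant $a_1$ with the same properties for $g_1$.

*Step 2: an alternative.* We claim that either one of $F'$ and $\alpha'$ has a finite limit at infinity, or $B$ has finite positive limits at both $0$ and $\infty$. Put $z=ys$ in (15). For fixed $y$, as $s\to0$,
$$\varepsilon(s)=y^{a_2}m_1(y)F''(x)\,g_2(s)-y^2\alpha''(y)\,s+o\big(g_2(s)+s\big).$$
The left-hand side does not depend on $y$. There are three cases.

(i) Suppose that $g_2(s)/s\to0$ along a sequence. Then $y^2\alpha''(y)$ is constant, so $\alpha'$ converges at infinity.

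(ii) Suppose that $g_2(s)/s\to\infty$ along a sequence. Then $\frac{d}{dy}F'(g_1(y))=b\,y^{-1-a_2}$, where $b$ is the limit of $\varepsilon(s)/g_2(s)$ along that sequence. So $F'$ converges at infinity unless $a_2=0$ and $b\ne0$.

In the remaining situation, $\varepsilon(s)/s$ is unbounded near $0$ and $F'(r)=b_0+b\log g_1^{-1}(r)$. Since $\int_0^1m_1(y)\,dy/y<\infty$, there are $y_n\to0$ with $m_1(y_n)\log y_n\to0$. By regular variation, the same is true along $(1+s)y_n$ for each $s>0$. By (14), $y\alpha'(y)\to a_1-2$ along both sequences. Now take $y=y_n$ and $z=sy_n$ in (15). The first term on the right tends to $0$, because $y_n<g_1^{-1}(x+u)<1$ for large $n$. Hence $\varepsilon(s)=(a_1-2)s/(1+s)$, a contradiction.

(iii) Suppose that $g_2(s)\asymp s$ near $0$. Then $a_2=1$ and $s\beta'(s)=O(s)$, so $B(0+)$ is finite and positive.

The same analysis at the other edge proves the claim. In Steps 3 and 4 we show that both alternatives lead to
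$$g_i'(y)\,e^{-cg_i(y)}=C_i\,y^{a_i-1}e^{-c'y},\qquad i=1,2,\tag{16}$$
with constants $c,c'\ge0$.

*Step 3: $F'$ or $\alpha'$ converges.* Compare (13) at $(y,z)$ and at $(y,\tilde z)$, and put $\tilde u=g_2(\tilde z)$. As $y\to\infty$,
$$\big[F(x+u)-F(x+\tilde u)\big]-\big[\alpha(y+z)-\alpha(y+\tilde z)\big]\to(a_2-1)\log(z/\tilde z)-\lambda_2(z)+\lambda_2(\tilde z).$$
One bracket converges, and hence both do. The limits of $F(x+w)-F(x)$ and $\alpha(y+w)-\alpha(y)$ are additive and measurable in $w$, so they have the forms $-cw$ and $-c'w$. This gives (16) for $i=2$, and the case $i=1$ follows by symmetry.

The integrability of $f$ at infinity gives $c\ge0$. By (14), $A(y)y^{1-a_2}$ is proportional to $f(g_1(y))g_1'(y)$. It is thus integrable at infinity, and so $c'\ge0$.

*Step 4: $B$ has finite positive limits.* Here $a_1=a_2=1$, $B\asymp1$, and $\sigma_i=g_i'(0+)$ is finite and positive. We show that both $g_i$ are linear, which is (16) with $c=c'=0$. Put $\Phi(r)=\int_r^\infty f$ and $\Psi(t)=\int_t^\infty A$. Integrating (13) in either variable gives
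$$\Phi(x+u)g_2'(z)=\int_y^\infty A(w+z)B(z/w)\,dw,\qquad \Phi(x+u)g_1'(y)=\int_z^\infty A(y+w)B(w/y)\,dw.$$
Both integrals are $\asymp\Psi(y+z)$. Thus $g_1'(y)\asymp g_2'(z)$ for all $y$ and $z$, so that $g_i'\asymp1$. Letting $z\to0$ in the first identity gives $\sigma_2\Phi(g_1(y))=B(0+)\Psi(y)$. Let $G=-\log\Phi$, an increasing function. The first identity now shows that
$$\Delta(y,z):=G\big(g_1(y+z)\big)-G\big(g_1(y)+g_2(z)\big)\ \text{ is bounded},\qquad \lim_{y\to\infty}\Delta(y,z)=\log\frac{\sigma_2}{g_2'(z)}.\tag{17}$$

Suppose first that $\liminf_{r\to\infty}[G(r+L)-G(r)]=0$ for every $L>0$. For fixed $z$, both arguments of $G$ in (17) lie in $[x,x+L]$, with $L$ independent of $y$. The limit in (17) is therefore $0$, and $g_2$ is linear. By symmetry, so is $g_1$.

Suppose next that this lower limit is positive for some $L$. Both arguments in (17) are $\asymp y+z$, so the boundedness of $\Delta$ implies that $g_1(y+z)-g_1(y)-g_2(z)$ is bounded. Letting $y\to0$ shows that $g_1-g_2$ is bounded. As in Hyers (1941), $\lim_n2^{-n}g_1(2^ny)$ then exists, is additive and monotone, and stays within a bounded distance of $g_1$. Hence, for some $\sigma>0$, both functions $D_i(y)=g_i(y)-\sigma y$ are bounded.

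If $g_2'(z)<\sigma_2$, then (17) gives $g_1(y+z)-g_1(y)>g_2(z)$ for all large $y$. Summing over $y,y+z,y+2z,\dots$ gives $D_2(z)\le0$. The reverse inequality is treated in the same way. Therefore
$$D_2(z)>0\ \Rightarrow\ D_2'(z)\ge\sigma_2-\sigma,\qquad D_2(z)<0\ \Rightarrow\ D_2'(z)\le\sigma_2-\sigma.$$
Since $D_2(0+)=0$, $D_2'(0+)=\sigma_2-\sigma$ and $D_2$ is bounded, we must have $\sigma_2=\sigma$. Then $D_2D_2'\ge0$, so $|D_2|$ is non-decreasing and $D_2$ converges at infinity. The same holds for $D_1$.

Assume that $|D_2(z_0)|=2\eta>0$. For fixed $z\ge z_0$, the difference of the two arguments in (17) tends to $-D_2(z)$ as $y\to\infty$. Hence
$$\limsup_{r\to\infty}\big[G(r+\eta)-G(r)\big]\le\big|\log\big(\sigma/g_2'(z)\big)\big|.$$
As $D_2$ is bounded, the right-hand side is arbitrarily small for suitable $z\ge z_0$. This contradicts the choice of $L$. Thus $D_2=0$, and likewise $D_1=0$.

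*Step 5: consequences of* (16). Integrating (16) near $0$ gives $a_i>0$. Integrating it over $(0,\infty)$ shows that $c$ and $c'$ are both positive or both zero. Put $t=y+z$ and $r=x+u$.

Let $c,c'>0$. Integrating (16) over $(y,\infty)$ gives $cg_i(y)=c'y-(a_i-1)\log y+O(1)$ as $y\to\infty$. Put $\tilde F(r)=F(r)+cr$. Substituting (16) in (13) gives an identity of the form
$$\tilde F(r)=\tilde\alpha(t)+\tilde\beta(z/y).$$
On two fixed rays and at the same level $t\to\infty$, the values of $r$ differ by a bounded amount. Moreover, $\tilde F(r+w)-\tilde F(r)\to0$ locally uniformly in $w$, by Step 3 and the uniform convergence theorem (Bingham et al., 1987, Theorem 1.2.1). Hence $\tilde\beta$ is constant, and so $\tilde F'(r)\big(g_1'(y)-g_2'(z)\big)=0$. If $\tilde F'\equiv0$, then $f$ is exponential. Otherwise $g_1'(y)=g_2'(z)$ on an open set. The $g_i$ are analytic by (16), so they are then the same linear function.

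Let $c=c'=0$. Then $g_i(y)=C_iy^{a_i}/a_i$, and applying $y\partial_y+z\partial_z$ to the logarithm of (13) gives
$$F'(r)(a_1x+a_2u)=\Lambda(t):=t\alpha'(t)+2-a_1-a_2.\tag{18}$$
Assume that $g_1$ and $g_2$ are not the same linear function. Every segment $y+z=t$ then contains a point with $g_1'(y)\ne g_2'(z)$, and the level curve of $r$ through this point meets all nearby segments.

If $a_1=a_2$, then $\Lambda$ is constant along these curves, so it is constant. Thus $rF'(r)$ is constant and $f$ is a power, which was excluded. If $a_1\ne a_2$, choose $t_0>0$ with $g_1(t_0)=g_2(t_0)$. Evaluating (18) at the two ends of the segment $y+z=t_0$ gives $\Lambda(t_0)=0$. By (18) and the property of the level curves, the zero set of $\Lambda$ is open as well as closed. Hence $f$ is constant, which was also excluded. □

**Theorem 1.** *Let $\mathbf Y$ be a random vector in $(0,\infty)^2$ with regular margins and a non-constant sum. Then $\mathbf Y$ is decomposable and has an Archimedean survival copula if and only if it is of uniform, gamma, arcsine or self-similar type.*

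**Proof.** Sufficiency is Proposition 1. For necessity, we distinguish three cases.

*Case $P(\mathcal E)=0$.* If there is a critical level, apply Lemma 7. Otherwise Lemma 8 applies, by Remark 2 and because $\int_0^\infty rf(r)\,dr<\infty$. If $g_1=g_2$ is linear, then $\mathbf Y$ is of uniform type. If $f$ is exponential, the coordinates are independent, and Lemma 2 gives the gamma type.

*Case $0<P(\mathcal E)<1$.* By Remark 1 and the first case, $\mathbf Y$ is of uniform, gamma or arcsine type given the complement of $\mathcal E$. Take $r$ as in Lemma 3 and put $\tau=\tau(r)$. By Lemma 3(a), the density of $V_1$ on $(0,1)$ is proportional to $g_1'(\tau v)$, and also to $g_2'(\tau(1-v))$.

For the gamma type, the $g_i'$ are positive and continuous on $(0,\infty)$. The beta density of $V_1$ thus has finite positive limits at both ends, and so it is uniform. For the arcsine type, $1/g_1'$ is affine near $0$. But the reciprocal of the density of $V_1$ is proportional to $(1+(\kappa-1)v)^{1+\gamma}$, which is affine on no interval. Hence $\mathbf V$ is uniform in every possible case, and $\mathbf Y$ is of uniform type.

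*Case $P(\mathcal E)=1$.* Now $T=\tau(R)$, so $R$ is not constant. By Lemma 3(a), the quantile function $k_i$ of $V_i$ satisfies
$$k_i(s)=h_i(rs)/\tau(r),\qquad k_1(s)+k_2(1-s)=1,\qquad0<s<1,\tag{19}$$
for all $r$ in a set $\mathcal R$ with $P(R\in\mathcal R)=1$. Let $\Gamma$ be the set of $q\in(0,1]$ for which there is a $p$ with $k_i(qs)=pk_i(s)$ for all $s$ and both $i$. It is closed under products, and under quotients not exceeding $1$. By (19), it contains $r'/r$ for all $r'<r$ in $\mathcal R$, with $p=\tau(r')/\tau(r)<1$. In particular $k_i(0+)=0$. So $k=k_1$ extends to a homeomorphism of $[0,1]$ which satisfies the two identities in (4) for every $q\in\Gamma$.

Suppose that $\Gamma$ contains some $q\in[1/2,1)$. The images of $[0,1]$ under the $n$-fold compositions of the maps $s\mapsto qs$ and $s\mapsto1-q+qs$ cover $[0,1]$. On each of these images, $k'$ is a rescaled copy of $(p/q)^nk'$. At a Lebesgue point $s_0$ of $k'$ with $k'(s_0)>0$, we get
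$$\int_0^1\big|(p/q)^nk'(s)-k'(s_0)\big|\,ds\to0.$$
Thus $k'$ is constant, and $\mathbf Y$ is of uniform type.

Otherwise $\Gamma=\{q^n:n\ge0\}$ for some $q<1/2$. For any $r_0\in\mathcal R$ we then have $R=r_0q^N$ and $T=\tau(r_0)p^N$, with $N$ integer-valued. Finally, $p=k(q)<k(1-q)=1-p$. Hence $\mathbf Y$ is of self-similar type. □

### 3.2. Multivariate Archimedean copulas

The last two types do not occur in higher dimensions.

**Theorem 2.** *Let $d\ge3$, and let $\mathbf Y$ be a random vector in $(0,\infty)^d$ with regular margins and a non-constant sum. Then $\mathbf Y$ is decomposable and has an Archimedean survival copula if and only if it is of uniform or gamma type.*

**Proof.** Only necessity remains to be shown. Suppose first that $P(\mathcal E)>0$. For $r$ as in Lemma 3, we have $h_i(x)=cx+b_i$ on $(0,r)$, where $b_i=h_i(0+)$. The essential infimum of $V_i$ is then $b_i/\tau(r)$. If $P(\mathcal E)<1$, this infimum is $0$ by Remark 1 and Lemma 4. If $P(\mathcal E)=1$, the formula holds for two different values of $\tau(r)$. In both cases $b_i=0$, and $\mathbf V$ is uniform.

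Now let $P(\mathcal E)=0$. At a critical level $t_0$ we have $g_1'(y_1)=g_2'(y_2)$ whenever $y_1+y_2<t_0$, so Lemma 6 applies. If there is no critical level, then Remark 2 allows us to differentiate (7) along rays:
$$F'(\rho(y))\sum_iy_ig_i'(y_i)+\sum_iy_i\lambda_i'(y_i)=|y|\,\alpha'(|y|).$$
Since $g_j'$ is integrable at $0$, we can let $y_j\to0$ for all $j\ge3$ along sequences with $y_jg_j'(y_j)\to0$. Then $\sum_{j\ge3}y_j\lambda_j'(y_j)$ converges to a constant $a$. The limiting equation says that
$$F\big(g_1(y_1)+g_2(y_2)\big)+\lambda_1(y_1)+\lambda_2(y_2)-\alpha(y_1+y_2)+a\log(y_1+y_2)$$
is constant along rays. Thus (13) holds with $t^{-a}A(t)$ in place of $A$, and with a suitable $B$. As $\int_0^\infty r^{d-1}f(r)\,dr<\infty$, Lemma 8 applies, and it does so for every pair of coordinates.

Either all $g_i$ are the same linear function, which gives the uniform type, or $f$ is exponential. In the latter case the $Y_i$ are independent. Lemma 2, applied to $Y_i$ and $T-Y_i$, shows that each $Y_i$ is gamma distributed with the scale of $T$. □

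We can now answer the question of Section 1. A gamma survival function is convex exactly when its shape parameter is at most $1$. We call it a *gamma generator* when the shape parameter is less than $1$.

**Theorem 3.** *Let $\mathbf U$ follow a $d$-dimensional Archimedean copula $C_\varphi$, $d\ge2$, and let $\psi$ be a convex generator. Then*
$$T_\psi=\sum_{i=1}^d\psi^{-1}(U_i)\qquad\text{and}\qquad\mathbf V_\psi=\frac{\big(\psi^{-1}(U_1),\dots,\psi^{-1}(U_d)\big)}{T_\psi}$$
*are independent if and only if either $\psi$ is a rescaling of $\varphi$, or $C_\varphi$ is the independence copula and $\psi$ is a gamma generator.*

**Proof.** Sufficiency follows from Lemma 1 and Proposition 1. For necessity, put $Y_i=\psi^{-1}(U_i)$. Then $\mathbf Y$ has survival copula $C_\varphi$ and the common marginal survival function $\psi$. Its margins are regular because $\psi$ is convex. All $h_i$ equal $h_1=\psi^{-1}\circ\varphi$, and $h_1(0+)=0$. Since $\psi^{-1}$ is convex, $h_1$ is convex on every interval on which $\varphi$ is affine. It suffices to show that $h_1$ is linear or that $\mathbf Y$ is of gamma type.

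If $T$ is constant, Lemma 3 shows that $R$ is a constant $r$. For $d\ge3$, $h_1$ is linear by Lemma 3(b). For $d=2$, $\varphi$ is affine on $(0,r)$ by (2), so $h_1$ is convex. As $h_1(x)+h_1(r-x)$ is constant, $h_1$ is also concave, and hence linear.

If $T$ is not constant, Theorems 1 and 2 apply. The arcsine type is impossible: there $T$ is bounded and $V_1$ has a strictly monotone density, so that $EY_1\ne EY_2$.

Consider the self-similar type, as obtained in the proof of Theorem 1, and take $r\in\mathcal R$. By (2), $\varphi$ is affine on $(qr,r)$, so (19) shows that $k$ is convex on $(q,1)$. Since $h_1=h_2$, we have $k(s)+k(1-s)=1$. Hence $k$ is concave on $(0,1-q)\supset(0,q)$. By (4) it is concave on $(0,1)$, and by the symmetry it is also convex there. Thus $k(s)=s$, and $\mathbf Y$ is of uniform type.

For the uniform type, Lemma 1 gives $\varphi(g_1(y)+g_1(z))=\psi(y+z)=\varphi(g_1(y+z))$ whenever $\psi(y+z)>0$. So $g_1$ is additive and increasing, and therefore linear. □

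**Remark 3.** Every pair $(U_i,U_j)$ follows the bivariate Archimedean copula with generator $\varphi$. It is therefore enough to examine the independence for a single pair of coordinates.

### 3.3. Estimation and selection

For a probability measure $P$ on $(0,1)^d$, regard $T_\psi$ and $\mathbf V_\psi$ as functions on the cube, and define
$$\mathcal I(\psi,P)=\int_0^\infty\!\!\int_{[0,1]^d}\big\{P(T_\psi\le t,\mathbf V_\psi\le v)-P(T_\psi\le t)P(\mathbf V_\psi\le v)\big\}^2e^{-t}\,dv\,dt.\tag{20}$$
This is a dependence measure of the kind studied by Blum et al. (1961). It vanishes exactly when the two parts are independent under $P$.

Consider an i.i.d. sample of size $n$ with continuous margins. Let the competing models $\mathcal M_1,\dots,\mathcal M_K$ be sets of convex generators, each compact in the uniform norm. Estimation and selection take three steps:

(1) Divide the coordinatewise ranks by $n+1$, and let $P_n$ be the empirical distribution of the resulting $n$ points.

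(2) For $l=1,\dots,K$, choose a minimizer $\hat\psi_n^{\,l}$ of $\mathcal I(\cdot,P_n)$ over $\mathcal M_l$.

(3) Select a model for which $\mathcal I(\hat\psi_n^{\,l},P_n)$ is smallest.

**Theorem 4.** *Let the copula of the sample be $C_\varphi$, and call a model correct if it contains a rescaling of $\varphi$. Assume that some model is correct. If $C_\varphi$ is the independence copula, assume also that no model contains a gamma generator. Then, almost surely, the selected model is correct for all large $n$, and in each correct model every limit point of $\hat\psi_n^{\,l}$ is a rescaling of $\varphi$.*

**Proof.** Let $P$ be the law with distribution function $C_\varphi$. By the law of large numbers, and the Glivenko–Cantelli theorem for the margins, $P_n\to P$ weakly almost surely.

If generators $\psi_n$ converge uniformly to a generator $\psi$, then $\psi_n^{-1}\to\psi^{-1}$ locally uniformly on $(0,1)$. By the extended continuous mapping theorem and dominated convergence, $\mathcal I$ is thus jointly continuous. In particular the minimizers exist. By compactness, $\mathcal I(\cdot,P_n)\to\mathcal I(\cdot,P)$ uniformly on $\bigcup_l\mathcal M_l$.

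By Theorem 3, the limit vanishes on this set exactly at the rescalings of $\varphi$. Its minimum is therefore zero on each correct model and positive on every other model. Both assertions follow. □

In particular, suppose that a model is parametrized continuously by a compact set, and that exactly one parameter value gives $C_\varphi$. Then the minimizing parameter converges to this value almost surely.

## 4. Examples

### 4.1. The exceptional families

A gamma generator with shape $a$ behaves like $Cx^{a-1}e^{-cx}$ at infinity. No Clayton, Gumbel, Frank, Ali–Mikhail–Haq or Joe generator has such a tail. Theorem 4 thus applies to compact subfamilies of these five families whenever one of them is correct, even if the data are independent.

For the arcsine type (3), the sum $T$ follows the generalized arcsine law $\mathrm{Beta}(1-\gamma,\gamma)$. For $\kappa>1$, integrating (5) twice gives the generator
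$$\varphi(x)\propto\int_x^{\log\kappa}\Big(\frac{\kappa-e^w}{e^w-1}\Big)^{\gamma}dw,\qquad0\le x\le\log\kappa.$$

For the self-similar type, $k$ may be any increasing bijection from $[q,1-q]$ onto $[p,1-p]$ which is absolutely continuous together with its inverse. The identities (4) then define $k$ on the gaps of a Cantor set, and continuity defines it elsewhere. This Cantor set and its image are both null, so $k$ and $k^{-1}$ remain absolutely continuous. For instance, take $p=q=1/3$ and
$$k(s)=s+\frac{\sin(6\pi s)}{12\pi},\qquad \tfrac13\le s\le\tfrac23,$$
and let $R$ take the values $1/3$ and $1$. Then $k(s)+k(1-s)=1$. The function $\psi=\varphi\circ k^{-1}$, extended by zero beyond $1$, is a generator which gives independent parts and is not a rescaling of $\varphi$. The convexity of $\psi$ therefore cannot be omitted from Theorem 3 when $d=2$.

### 4.2. Liouville copulas

A Liouville copula is the survival copula of $T\mathbf V$, where $T>0$ is independent of a Dirichlet vector $\mathbf V$ with parameters $a_1,\dots,a_d>0$ (McNeil and Nešlehová, 2010).

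**Corollary 1.** *If $T$ is not constant, this copula is Archimedean if and only if $a_1=\cdots=a_d=1$, or $T$ has a gamma distribution with shape $a_1+\cdots+a_d$.*

**Proof.** The margins are regular, and the two stated cases are the uniform and gamma types. By Theorems 1 and 2, it remains to examine the other two types. For the arcsine type, the density of $V_1$ is non-constant and has finite positive limits at both ends, so it is not a beta density. For the self-similar type, (4) shows that the limits of the beta density at $1$ and at $0$ are $p/q$ times its values at $p$ and at $1-p$. Hence $a_1=a_2=1$. □

## 5. Conclusion

We have classified the positive vectors with regular margins and an Archimedean survival copula whose sum is non-constant and independent of the proportions. It follows that, apart from the gamma generators under the independence copula, the independence of the radial and simplex parts identifies a convex generator up to scale. Neither of the two distributions has to be specified, and one rank-based criterion serves for both estimation and selection in compact models.

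The classification does not cover margins which are continuous but not regular. The limiting distribution and the finite-sample performance of the criterion (20) have not been studied here.
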